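\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ged}{\mathrm{GED}}
\newcommand{\bones}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
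\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}

\title{Sharp Thresholds for the Schur-Horn Relaxation of Edit Distance\\ on Randomly Edited Strongly Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schur-Horn relaxation of Candogan and Chandrasekaran bounds the edit distance between two graphs from below using the spectrum of one of them. Their exactness guarantee allows only a bounded number of edits per vertex once two eigenvalues have multiplicity proportional to the number $n$ of vertices. We study this relaxation, with looplessness and edge weight constraints included, when a fixed strongly regular graph undergoes independent random edits, with equally many insertions and deletions in expectation. When the edge density tends to $1/2$ and the relative multiplicities tend to $\rho,1-\rho\in(0,1)$, we prove that there is a sharp threshold $p^*(\rho)$ for the edit rate. It is given by a scalar variational problem and depends on nothing else about the graph. With high probability, the relaxation recovers every edit below the threshold, and underestimates the distance by order $n^2$ between the threshold and $1/2$. For Paley graphs the threshold is numerically about $0.044$. We also prove that every primitive strongly regular graph of density at most $1/2+o(1)$ tolerates an absolute constant edit rate, and that the recovery threshold for such graphs is $1/2$ if a nontrivial eigenvalue has multiplicity $o(n)$. The main tool is an orthogonal decomposition of the matrices generated from the noise by entrywise and spectral operations into a mean, a part with Gaussian entries, and a part with semicircular spectrum.
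\end{abstract}

\section{Introduction}

The edit distance $\ged(\G,\G')$ between two graphs on $n$ vertices is the least number of edge insertions and deletions that make $\G$ isomorphic to $\G'$. It is a basic way to compare structures in chemistry, biology and pattern recognition, and computing it is NP-hard. Any sequence of edits gives an upper bound. A lower bound is harder to obtain, as it must account for all $n!$ relabelings.

Candogan and Chandrasekaran \cite{CC} obtain lower bounds by enlarging the set of relabelings of $\G$ to an invariant convex set in the sense of \cite{CPW}. Their principal example is the Schur-Horn orbitope, which depends only on the spectrum. For a vertex-transitive graph with boundedly many eigenvalues, they prove exactness under $cn/\kappa$ arbitrary edits per vertex, where $\kappa$ is the second-largest multiplicity. They also run experiments with random edits of strongly regular graphs, and they ask for order-optimal guarantees for further families.

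Their bound leaves open whether large multiplicities are a real obstacle. For a Paley graph it allows $O(1)$ edits per vertex, although the degree is $(n-1)/2$. We show that for random edits the correct order is linear in the degree, and we determine the constant.

\subsection{The Framework}

Let $A,A'\in\Sn$ be adjacency matrices of $\G,\G'$, where $\Sn$ is the space of real symmetric matrices. The Schur-Horn orbitope
$\mathcal{SH}(\G)=\conv\{OAO^T: O\text{ orthogonal}\}$
consists of the matrices whose spectrum is majorized by that of $A$, and it has a semidefinite description of polynomial size \cite{SSS}. We intersect it with the two elementary invariant sets listed in \cite{CC}:
\begin{equation}\tag{$P$}\label{P}
\ged_{LB}(\G,\G')=\min\Big\{\sum_{i<j}|A'_{ij}-X_{ij}| ~:~ X\in\mathcal{SH}(\G),~X_{ii}=0,~0\le X_{ij}\le1\Big\}.
\end{equation}
If $\Omega$ is the set of pairs on which $A$ and $A'$ differ, then $\ged_{LB}\le\ged\le|\Omega|$. We call \eqref{P} \emph{exact} if $A$ is its unique optimal solution. In that case the three quantities agree, and \eqref{P} returns an optimal set of edits.

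\subsection{Strong Regularity and Random Edits}

A $k$-regular graph is \emph{strongly regular} if adjacent vertices have $\lambda$ common neighbors and distinct nonadjacent vertices have $\mu$. It is \emph{primitive} if it and its complement are connected. It then has three eigenvalues $k>\theta_+>0>\theta_-$. We write $P_0=J/n$, $P_+$, $P_-$ for the spectral projections, where $J$ is the all-ones matrix, and $\rho_\pm=\mathrm{rank}(P_\pm)/n$ for the relative multiplicities.

\begin{definition}
The graph $\G'$ is obtained from $\G$ by \emph{random edits at rate $p$} if, independently, each edge is deleted with probability $p$ and each nonedge is inserted with probability $pk/(n-k-1)$.
\end{definition}

Insertions and deletions are thus equally frequent, as in the experiments of \cite{CC}. When $k/n\to1/2$, every pair is flipped with probability $p+o(1)$.

\subsection{Our Contributions}

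Theorem~\ref{sharp} determines the threshold for exactness of \eqref{P} under random edits for every sequence of strongly regular graphs with $k/n\to1/2$ and $\rho_+\to\rho\in(0,1)$. Theorem~\ref{general} treats all primitive strongly regular graphs of density at most $1/2+o(1)$. It gives exactness at an absolute constant rate, and at every rate below $1/2$ if $\rho_+\rho_-\to0$. Neither theorem assumes that the graph has any automorphisms.

Exactness amounts to the intersection of two convex sets, one defined through entries and one through eigenvalues. Incoherence arguments for sparse and low-rank decomposition \cite{CSPW,CLMW,CJSC} address such intersections, and they allow a constant fraction of random errors when the rank is smaller than $n$ by logarithmic factors. The case $\rho_+\rho_-\to0$ of Theorem~\ref{general} is close in spirit to those results. Sharp thresholds for convex demixing were obtained in \cite{MT,ALMT} when one set is rotated at random. In our problem there is no random rotation. The eigenspaces are fixed, and the sign of each edit is dictated by the same matrix $A$ that defines them.

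The closest work in technique concerns universality of iterative algorithms and regularized regression. This includes results for semi-random and deterministic matrices with entrywise nonlinearities \cite{DLS,DSL,WZF,GJKP}, and for non-separable nonlinearities with matrices having independent entries \cite{LWF}. We need to alternate entrywise and spectral nonlinearities around a deterministic matrix, and then to satisfy every constraint exactly. Proposition~\ref{decomp} does the former, and Lemmas~\ref{round} and~\ref{absorb} do the latter. We borrow the use of divergence-free maps from orthogonal and vector message passing \cite{MP,RSF}, the Stein kernel argument from \cite{Ch,NP}, and the idea of repeated truncation from \cite{LV}.

Section~\ref{results} states the results, Section~\ref{proofs} proves them, and Section~\ref{discussion} lists what remains open.

\paragraph{Notation.}
Limits are taken as $n\to\infty$ along a sequence of graphs, and ``w.h.p.'' means with probability tending to one. The Frobenius, operator and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Lipschitz constants refer to $\|\cdot\|_F$, and $\circ$ is the entrywise product. The letters $e,f,h$ index the $N=n(n+1)/2$ entries of a symmetric matrix. Operators on $\Sn$ are written in the corresponding orthonormal basis for $\frac12\tr(UV)$, and $\Tr$ is their trace. We put $\tau=\frac1n\tr$. ``Centered'' means of mean zero. The constants $c,C>0$ may change between occurrences.

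\section{Theoretical Guarantees under Random Edits}\label{results}

\subsection{Main Results}

The threshold is described by two scalar models, one for the entries of a dual certificate and one for its spectrum. Let $x,y$ be independent standard Gaussians with distribution function $\Phi$. Let $u$ have the semicircle density $\frac1{2\pi}\sqrt{4-u^2}$ on $[-2,2]$. For a square-integrable function $z=z(x,y)$, put
\[
a(z)=\E z,\qquad w(z)=\E[yz],\qquad r(z)=\big(\Var z-w(z)^2\big)^{1/2}.
\]
For $\rho\in(0,1)$ and a pair $F=(F_+,F_-)$ of square-integrable functions of $u$, put
\begin{gather*}
a(F)=\sqrt{\rho(1-\rho)}\,(\E F_++\E F_-),\qquad
w(F)=\rho^{3/2}\,\E[uF_+]+(1-\rho)^{3/2}\,\E[uF_-],\\
r(F)=\big(\rho\Var F_++(1-\rho)\Var F_--w(F)^2\big)^{1/2}.
\end{gather*}
In both cases $a$ and $w$ are continuous linear functionals and $r$ is a continuous seminorm. Let $c_p(x)=-1$ if $\Phi(x)\le p$, and $c_p(x)=1$ otherwise.

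\begin{definition}\label{thr}
A rate $p\in(0,1/2)$ is \emph{feasible} for $\rho$ if there are $z\le c_p(x)$ and $F_\pm\ge0$ with
\begin{equation}\label{scalar}
a(z)=a(F),\qquad r(F)\le w(z),\qquad r(z)\le w(F).
\end{equation}
The number $p^*(\rho)$ is the supremum of the feasible rates, with $\sup\emptyset=0$.
\end{definition}

\begin{theorem}\label{sharp}
Consider any sequence of primitive strongly regular graphs $\G$ with $k/n\to1/2$ and $\rho_+\to\rho\in(0,1)$. Let $\G'$ be obtained by random edits at a fixed rate $p\in(0,1/2)$.
\begin{enumerate}
\item If $p<p^*(\rho)$, then w.h.p.\ \eqref{P} is exact.
\item If $p>p^*(\rho)$, then there is $c>0$ such that w.h.p.\ $\ged_{LB}(\G,\G')\le\ged(\G,\G')-cn^2$.
\end{enumerate}
Moreover, $0<p^*(\rho)<1/2$.
\end{theorem}

Our second result also covers sparse graphs.

\begin{theorem}\label{general}
There is an absolute constant $c_0>0$ with the following property. Consider any sequence of primitive strongly regular graphs with $\limsup k/n\le1/2$, and random edits at a fixed rate $p\in(0,1)$.
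\begin{enumerate}
\item If $p<1/2$ and $\sqrt p\,\rho_+\rho_-\le c_0(1-2p)^{12}$ for all large $n$, then w.h.p.\ \eqref{P} is exact.
\item If $p>1/2$, then w.h.p.\ \eqref{P} is not exact.
\end{enumerate}
\end{theorem}

\subsection{Consequences for Graph Families}

\paragraph{Conference graphs.} These have $k=(n-1)/2$ and $\rho_+=\rho_-$, and they include the Paley graphs. They all share the threshold $p^*(1/2)$. Solving the Lagrange conditions for Definition~\ref{thr} numerically gives $p^*(1/2)\approx0.044$, with
\[
z\approx\min\{0.552+0.574\,y,\;c_p(x)\},\qquad F_\pm\approx0.968\,(u+0.010)_+ .
\]
The two sides of the three relations in \eqref{scalar} are then about $0.416$, $0.429$ and $0.345$. These decimals are not certified, and no proof uses them.

\paragraph{Graphs from equiangular tight frames.} Real equiangular tight frames with a finite limiting redundancy greater than one give strongly regular graphs to which Theorem~\ref{sharp} applies. The frames built from Steiner triple systems \cite{FMT} give relative multiplicities tending to $1/3$ and $2/3$.

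\paragraph{Triangular graphs and generalized quadrangles.} For triangular graphs and for $GQ(s,s^2)$ we have $\rho_+\rho_-\to0$, so the threshold for exactness is $1/2$. For $GQ(s,s^2)$ this allows order $n^{3/4}$ random edits per vertex, compared with order $n^{1/4}$ arbitrary edits in \cite{CC}. For $GQ(s,s)$ both multiplicities are linear in $n$, and Theorem~\ref{general} still allows a constant fraction of the degree.

\section{Proofs of Results from Section \ref{results}}\label{proofs}

Put $q=k/n$ and $g=\theta_+-\theta_-$. The standard identities \cite{BH}
\[
\mu(n-k-1)=k(k-\lambda-1),\quad \theta_++\theta_-=\lambda-\mu,\quad \theta_+\theta_-=\mu-k,\quad \rho_+\rho_-g^2=k(n-k-1)/n,
\]
together with $\theta_-\le-\sqrt2$, give the following for $q\le0.6$ and large $n$:
\begin{equation}\label{srg}
k\ge\sqrt{n-1},\quad \max(\lambda,\mu)\le g+3qk,\quad \theta_+\le k/\sqrt2,\quad k/g^2\le3\rho_+\rho_-\le1 .
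\end{equation}
Since $P_\pm=\pm(A-\theta_\mp I-(k-\theta_\mp)P_0)/g$, we also have
\begin{equation}\label{flat}
(P_\pm)_{ii}=\rho_\pm,\qquad |(P_\pm)_{ij}|\le(A_{ij}+2q)/g\quad(i\ne j).
\end{equation}

Let $S=2A-J+I$. Put $s_e=S_e$ off the diagonal and $s_e=1$ on it. Let $\xi$ be a standard Gaussian vector in $\Sn$, that is, a GOE matrix with off-diagonal variance one. If $p_e$ is the edit probability of a pair $e$, we edit $e$ exactly when $\Phi(s_e\xi_e)\le p_e$. Put $c_e=-1$ for $e\in\Omega$ and $c_e=1$ otherwise. On the feasible set of \eqref{P} we have $s_e(A_e-X_e)\ge0$, and the objective equals
\begin{equation}\label{obj}
|\Omega|+\sum_{e\text{ off-diagonal}}c_e\,s_e(A_e-X_e).
\end{equation}

We use Gaussian concentration, the Poincar\'e inequality, and three further published facts. Let $\xi'$ be an independent copy of $\xi$, and let $\xi_\vartheta=\vartheta\xi+\sqrt{1-\vartheta^2}\,\xi'$. For locally Lipschitz maps whose derivatives grow at most polynomially, convex $\Psi$, and deterministic $M\in\Sn$,
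\begin{align}
\E\Psi(H-\E H)&\le\E\Psi\big(\tfrac\pi2\nabla H(\xi)\xi'\big),\label{pisier}\\
\Cov(\phi,\psi)&=\int_0^1\E\big[\nabla\phi(\xi)\cdot\nabla\psi(\xi_\vartheta)\big]\,d\vartheta,\label{cov}\\
\E\|M\circ\xi\|_2&\le C\Big(\max_i\big(\textstyle\sum_jM_{ij}^2\big)^{1/2}+\|M\|_\infty\sqrt{\log n}\Big).\label{bvh}
\end{align}
These are the Maurey-Pisier inequality \cite{Pi}, the Gaussian covariance identity \cite{Ch,NP}, and the bound of Bandeira and van Handel \cite{BvH}. The first two hold for standard Gaussian vectors of any dimension. If a fixed linear map $W$ has norm at most $L$, then $\E\Psi(W\xi')\le\E\Psi(L\xi')$, by adding an independent Gaussian and using Jensen's inequality.

\subsection{Constructing a Dual Certificate}

\begin{lemma}\label{cert}
Suppose $Q\in\Sn$ commutes with $A$, and its spectra on the three eigenspaces of $A$ are weakly ordered like the corresponding eigenvalues of $A$. If $s_eQ_e<c_e$ for every off-diagonal $e$, then \eqref{P} is exact.
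\end{lemma}
\begin{proof}
By von Neumann's trace inequality, $\tr Q(A-X)\ge0$ on $\mathcal{SH}(\G)$. For feasible $X\ne A$, the sum in \eqref{obj} strictly exceeds $\frac12\tr Q(A-X)$.
\end{proof}

We first find a matrix that meets these conditions on average, and then correct its errors. The following lemma makes the correction. It does not require the errors to be independent.

\begin{lemma}\label{round}
Let $q\le0.6$, and let $P$ be whichever of $P_\pm$ has the larger rank. Fix $\delta\in(0,1]$. Suppose $V=V(\xi)\in\Sn$ is centered and $L$-Lipschitz with $1\le L\le\log n$, and
\[
\max_i\sum_j\Pr(|V_{ij}|>\delta/16)\le c_1(\delta/L)^4k,
\]
where $c_1>0$ is a suitable absolute constant. Then w.h.p.\ there is $\Theta=P\Theta P$ with $\|\Theta\|_2\le\delta\sqrt k$ and $\|\Theta-V\|_\infty\le\delta$.
\end{lemma}

This suffices for Theorem~\ref{general}. For the rest of this subsection assume the hypotheses of Theorem~\ref{sharp} on $\G$. Whenever these are in force, constants may depend on $\rho$. Define a cone and its dual cone by
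\[
\N=\{Q_+-Q_-:Q_\pm=P_\pm Q_\pm P_\pm\succeq0\},\qquad \N^*=\{T:\pm P_\pm TP_\pm\succeq0\}\supset\N .
\]
Put $\bar S=S-(2k-n+1)P_0=(2\theta_++1)P_++(2\theta_-+1)P_-$. From $\tr S=0$ and $\tr S^2=n(n-1)$ we get
\begin{equation}\label{sbar}
\|\bar S-S\|_\infty\to0,\qquad \pm(2\theta_\pm+1)=(1+o(1))\sqrt{n\rho_\mp/\rho_\pm}.
\end{equation}
Thus adding $\delta\bar S$ changes entries by $O(\delta)$ and gains a margin of order $\delta\sqrt n$ in both cones.

For a sequence $H=(H_n)$ of random symmetric matrices, let
\[
\tn H^2=\limsup_n n^{-2}\,\E\|H_n\|_F^2 .
\]
Write $H\equiv H'$ if $\tn{H-H'}=0$. Modulo this relation, the sequences of finite norm form a Banach space, being an $\ell^\infty$-sum modulo its null sequences. By \eqref{sbar}, the span $\cB$ of $\sqrt nP_+$ and $\sqrt nP_-$ has the orthonormal basis $\sqrt nI,S$.

\begin{lemma}\label{absorb}
For all $L,\delta>0$ there is $\varepsilon=\varepsilon(L,\delta)>0$ such that the following holds. If $V(\xi)$ is centered and $L$-Lipschitz with $\tn V<\varepsilon$, then w.h.p.\ there is $\Theta\in\N$ with $\|\Theta\|_2=O(\sqrt n)$ and $\|\Theta-V\|_\infty\le\delta$.
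\end{lemma}

Approximate certificates are built from two operations. For $\phi:\R^m\to\R$ and a pair $F$ of real functions, define
\[
\phi[H_1,\dots,H_m]_e=s_e\,\phi(s_eH_{1,e},\dots,s_eH_{m,e}),\qquad
F[H]=\sqrt n\,\big(F_+(H_+)-F_-(H_-)\big).
\]
Here $H_\pm=\pm P_\pm HP_\pm/\sqrt{\rho_\pm n}$, and $F_\pm(H_\pm)$ is defined by functional calculus on the range of $P_\pm$. Both operations are Lipschitz in the Frobenius norm when $\phi$ and $F$ are Lipschitz. The next result is the source of universality.

\begin{proposition}\label{decomp}
There is a closed space $\cH$ of sequences, on which $\langle H,H'\rangle=\lim n^{-2}\E\tr(HH')$ exists, with an orthogonal decomposition
\[
\cH=\cB\oplus\cX\oplus\cY,\qquad \xi\in\cX,\quad\cY\ne\{0\}.
\]
Writing $\cH_0=\R S\oplus\cX\oplus\cY$, it has the following properties.
\begin{enumerate}
\item The $\cB$-component of $H\in\cH$ is $\equiv\E H$.
\item For Lipschitz $\phi$ and $F$, the space $\cH_0$ is closed under $\phi[\cdot]$, and $\cH$ is closed under $F[\cdot]$. Every element of $\cH_0$ is a limit of sequences whose entries have uniformly bounded fourth moments.
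\item For a unit vector $Y\in\cY$, the map $z\mapsto z[\xi,Y]$ extends to an isometry of $L^2(x,y)$ into $\cH_0$, and
\[
z[\xi,Y]\equiv a(z)S+w(z)Y+X',\qquad X'\in\cX,\quad\tn{X'}=r(z).
\]
\item For a unit vector $X\in\cX$, the map $F\mapsto F[X]$ extends to an isometry into $\cH$ for the squared norm $\rho\E F_+^2+(1-\rho)\E F_-^2$, and for some $b\in\R$,
\[
F[X]\equiv b\sqrt nI+a(F)S+w(F)X+Y',\qquad Y'\in\cY,\quad\tn{Y'}=r(F).
\]
\end{enumerate}
\end{proposition}

Parts 3 and 4 explain \eqref{scalar}. Its three relations compare the $S$-components, the $\cY$-components and the $\cX$-components of an entrywise and a spectral construction.

The last lemma combines rounding with a correction of the mean. We use it on both sides of the threshold. Call a sequence of functions of $\xi$ \emph{regular} if its Lipschitz constants are bounded in $n$.

\begin{lemma}\label{repair}
Let $\mathcal K$ be $\N$ or $\N^*$. Let $Q,Z\in\cH$ be regular, with $Q$ taking values in $\mathcal K$. Suppose $Q-Z$ is $L$-Lipschitz and $\tn{Q-Z}<\varepsilon(L,\delta)$. Let $Z'\equiv Z-\E Z$ be regular and centered, and let $aS+b\sqrt nI$ be the $\cB$-component of $Q$. Then w.h.p.\ there is $Q^\sharp\in\mathcal K$ with $Q^\sharp\bones=0$, $\|Q^\sharp\|_2=O(\sqrt n)$, and
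\[
|Q^\sharp_e-as_e-Z'_e|\le C\delta\quad(e\text{ off-diagonal}),\qquad |Q^\sharp_{ii}-Z'_{ii}|\le(|b|+o(1))\sqrt n .
\]
Here $C$ depends only on $\rho$.
\end{lemma}

\subsection{Proofs}

\subsubsection{Proof of Lemma \ref{round}}

Let $\rho'\ge1/3$ be the common diagonal entry of $P$. Put $\Pi(U)=PUP/\rho'^2$ and $K=P/\rho'-I$. Then
\[
\Pi(U)-U=KU+UK+KUK,
\]
and $\Pi-I$ has norm at most $8$ as an operator on $\Sn$. By \eqref{srg} and \eqref{flat}, the matrix $K_2=K\circ K$ has zero diagonal, entries at most $C/k$, and row sums at most $2$. If $U$ has independent centered entries up to symmetry, with variance matrix $v$, then
\begin{equation}\label{var}
\Var\big(\Pi(U)-U\big)_{ij}\le C\,(K_2v+vK_2+K_2vK_2)_{ij}.
\end{equation}
If $v$ has row sums at most $m$, the right side has entries at most $Cm/k$ and row sums at most $Cm$.

Let $\delta_t=2^{-t}\delta/8$, and let $\sigma_t(x)=\mathrm{sign}(x)(|x|-\delta_t)_+$ act entrywise. Starting with $V_0=V$, define
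\[
U_t=\sigma_t(V_t)-\E\sigma_t(V_t),\qquad V_{t+1}=U_t-\Pi(U_t),\qquad 0\le t\le T=\lceil\log_2\log_2n\rceil .
\]
Both $V_t$ and $U_t$ are centered and $L_t$-Lipschitz, where $L_t=8^tL$. Centering gives $\|V_t-U_t\|_\infty\le2\delta_t$. For $\Theta=\Pi(\sum_{t\le T}U_t)$, telescoping yields
\begin{equation}\label{tele}
\|\Theta-V\|_\infty\le\delta/2+\|V_{T+1}\|_\infty .
\end{equation}

Let $M_t$ be the indicator matrix of the entries with $|V_t|>\delta_t$, and let $m_t$ be its largest row sum. Since $\nabla U_t=M_t\circ\nabla V_t$ almost everywhere, \eqref{pisier} gives
\begin{equation}\label{dom}
\E\Psi(U_t)\le\E\Psi\big(\tfrac\pi2L_t\,M_t\circ\xi'\big)\qquad\text{for convex }\Psi .
\end{equation}
Conditionally on $\xi$, the matrix on the right has independent entries.

Put $d_t=\max_i\sum_j\Pr(|(V_t)_{ij}|>\delta_t/2)$ and $\ell_t=L_t/\delta_t=8\cdot16^tL/\delta$. All $\ell_t$ with $t\le T+1$ are polylogarithmic in $n$. Choose a $(2/\delta_t)$-Lipschitz function between the indicators of $|x|>\delta_t$ and $|x|>\delta_t/2$, apply it to a row of $V_t$, and take the Euclidean norm. The result is $C\ell_t$-Lipschitz and has mean at most $\sqrt{d_t}$. Gaussian concentration therefore gives
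\[
\E m_t^2\le C(d_t+\ell_t^2\log n)^2 .
\]
By \eqref{var} and \eqref{dom}, $\sum_j\E(V_{t+1})_{ij}^4\le CL_t^4\,\E m_t^2/k$. Markov's inequality now gives
\[
d_{t+1}\le C\ell_t^4(d_t+\ell_t^2\log n)^2/k .
\]
For a large absolute $C'$, the numbers $y_t=C'\ell_t^4d_t/k$ thus satisfy $y_{t+1}\le y_t^2+1/k$ when $n$ is large. Also $y_0\le Cc_1\le1/4$. By induction, $y_t\le\max\{\frac12(2y_0)^{2^t},2/k\}$. In particular $d_T\le2$, so \eqref{var} and \eqref{dom} give
\[
\E\|V_{T+1}\|_\infty\le CL_T\sqrt{\E m_T\log n/k}\to0 .
\]
With \eqref{tele}, this proves the entrywise bound. Finally, \eqref{bvh} and \eqref{dom} give
\[
\sum_{t\le T}\E\|U_t\|_2\le C\sum_{t\le T}\delta_t\sqrt{ky_t}+(\log n)^{O(1)}\le\delta\sqrt k/20
\]
if $c_1$ is small. The sum $\sum_tU_t$ has a polylogarithmic Lipschitz constant, so its operator norm is w.h.p.\ at most $\delta\sqrt k/10$. Hence $\|\Theta\|_2\le\delta\sqrt k$. \qed

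\subsubsection{Proof of Theorem \ref{general}}

For part 2, the zero matrix is feasible. Its cost is w.h.p.\ $(1+o(1))nk/2$, whereas $|\Omega|=(2p+o(1))nk/2$.

For part 1, put $\kappa=1-2p$ and $\nu=k/g^2$. By \eqref{srg}, $\sqrt p\,\nu\le3c_0\kappa^{12}$. We have $pq\le p_e\le p+o(1)$, and $(\log\Phi)'$ is decreasing and at most $|x|+1$ for $x\le0$. Hence
\[
\Phi\big(\Phi^{-1}(p_e)+1/L\big)\le(1+\kappa/4)p_e\qquad\text{for } L=C\kappa^{-1}\sqrt{\log(2/(pq))}.
\]
Let $\chi_e$ be the function of $s_e\xi_e$ that rises linearly from $-1$ to $1$ on $[\Phi^{-1}(p_e),\Phi^{-1}(p_e)+1/L]$ and is constant on either side. Then $\chi_e\le c_e$ and $\E\chi_e\ge\kappa/2$. Put $U_e=s_e(\chi_e-\E\chi_e)$, with zero diagonal, and $V=U-\Pi(U)$, where $\Pi$ is as in the preceding proof. The matrix $V$ is centered and $16L$-Lipschitz.

Let $B=A+qJ$. Entrywise, the variance matrix of $U$ is at most $CpB$, and $K_2\le CB/g^2$. By \eqref{srg}, for $i\ne j$,
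\[
(B^2)_{ij}\le g+6qk,\qquad (B^3)_{ij}\le Ck(g+qk).
\]
So \eqref{var} gives $\Var V_{ij}\le C(pq\nu+k^{-1/2})$ for $i\neq j$, and these variances have row sums at most $Ck$. Each $V_{ij}$ is a sum of independent centered terms bounded by $C/\sqrt k$. Consequently
\[
\sum_{j\ne i}\E V_{ij}^4\le Ck\,(pq\nu+k^{-1/2}).
\]
Now $pq\log^2(2/(pq))\le C\sqrt p$ and $k^{-1/2}\log^2n\to0$. For small $c_0$, Markov's inequality therefore verifies the hypothesis of Lemma~\ref{round} with $\delta=\kappa/8$. Let $\Theta$ be the resulting matrix, and set
\[
Q=\tfrac\kappa4A+\Pi(U)+\Theta .
\]
Then $s_eQ_e\le\kappa/4+\chi_e-\kappa/2+\kappa/8<c_e$ off the diagonal.

Symmetrization, \eqref{bvh} and concentration give $\|U\|_2\le C\sqrt{pk}+o(\sqrt k)$ w.h.p. For small $c_0$, the perturbation $\Pi(U)+\Theta$ thus has norm at most $\kappa g/4$. Its norm is also $O(\sqrt k)=o(k-\theta_+)$. It acts on a single eigenspace of $A$, so it preserves the spectral order. Lemma~\ref{cert} applies. \qed

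\subsubsection{Proof of Lemma \ref{absorb}}

We remove the rows on which $V$ is large and then apply Lemma~\ref{round}. Implied constants in $O(\cdot)$ may depend on $L,\delta,\rho$, but not on $\varepsilon$. The Poincar\'e inequality gives
\begin{equation}\label{poin}
\E(v^TVv')^2\le2L^2\qquad\text{for deterministic unit vectors }v,v'.
\end{equation}
Let $E$ be the coordinate projection onto the rows of $V$ with expected squared norm greater than $\varepsilon n$. It has rank at most $\varepsilon n$ for large $n$. Put $K_\pm=P_\pm/\rho_\pm-I$ and
\[
\Theta_0=\sum_\pm\rho_\pm^{-1}P_\pm(EV+VE)P_\pm .
\]
Then
\[
V-\Theta_0=(I-E)V+EVP_0-\sum_\pm K_\pm EVP_\pm-\sum_\pm\rho_\pm^{-1}P_\pm VEP_\pm .
\]
By \eqref{flat}, the rows of $K_\pm E$ have squared norm $O(\varepsilon)$. By \eqref{poin}, every row of every term on the right therefore has expected squared norm $O(\varepsilon n)$.

Next we compensate for the spectrum of $\Theta_0$. Let $\bar V$ be the Frobenius projection of $V$ onto $\{\|\cdot\|_2\le CL\sqrt n\}$. By \eqref{pisier} and concentration, $\bar V=V$ except with exponentially small probability. The matrix $H=\bar VE\bar V/(\delta\sqrt n)$ is $O(1)$-Lipschitz. For a unit vector $v$, \eqref{poin} gives $\E\|E\bar Vv\|^2=O(\varepsilon n)$. Hence
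\[
\|\E H\|_2=O(\varepsilon\sqrt n),\qquad \E\|Hv\|^2=O(\varepsilon n).
\]
When $\bar V=V$, expanding $(\delta\sqrt nI\pm V)E(\delta\sqrt nI\pm V)\succeq0$ shows that $H\pm(EV+VE)\succeq-\delta\sqrt nI$. For small $\varepsilon$, it follows that
\[
\Theta_1=\Theta_0+\sum_\pm\pm\rho_\pm^{-1}P_\pm(H-\E H)P_\pm
\]
satisfies $\pm P_\pm\Theta_1P_\pm\succeq-C\delta\sqrt nP_\pm$ w.h.p.

The matrix $V-\Theta_1$ is centered and $O(1)$-Lipschitz, and each row has expected squared norm $O(\varepsilon n)$. For small $\varepsilon$, Lemma~\ref{round} applies to it and gives a matrix $\Theta_2$. By \eqref{sbar}, $\Theta_1+\Theta_2+C\delta\bar S$ lies in $\N$. It has operator norm $O(\sqrt n)$ and is within $C'\delta$ of $V$ in every entry, where $C'$ depends only on $\rho$. Rescaling $\delta$ finishes the proof. \qed

\subsubsection{Proof of Proposition \ref{decomp}}

We work with independent GOE matrices $\xi^1=\xi,\xi^2,\dots$, and write $\bxi$ for a finite tuple of them. A sequence of random variables is $O_*(1)$ if it is bounded in $L^j$ for every finite $j$. A smooth function $H(\bxi)$ is \emph{tame} if its derivative has operator norm $O_*(1)$. By \eqref{pisier}, a centered tame matrix has entries with uniformly bounded moments, and $\|H\|_2/\sqrt n=O_*(1)$.

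All random operators $W$ on $\Sn$ below have norm $O_*(1)$. We call $W$
\begin{itemize}
\item \emph{negligible} if $\E\sum_{e,f}W(e,f)^2=o(N)$;
\item \emph{diffuse} if $\E\sum_{e,f}W(e,f)^4=o(N)$;
\item \emph{slow} if there is $\omega=O_*(1)$ such that, for every fixed unit $v\in\Sn$, the derivatives of $Wv$ and $W^Tv$ with respect to $\bxi$ have operator norm at most $\omega/\sqrt n$ and Hilbert-Schmidt norm at most $\omega$.
\end{itemize}
By H\"older's inequality, a factor $O_*(1)$ may be inserted into either expectation. Negligible operators are diffuse and form an ideal. Diffuse operators form a vector space and satisfy $\E\sum_e|W(e,e)|=o(N)$.

Our slow operators are deterministic, or are combinations of
\[
\Lambda_{M,M'}(U)=\tfrac12(MUM'^T+M'UM^T),\qquad \Tr\Lambda_{M,M'}=\tfrac12\big(\tr M\tr M'+\tr(MM')\big).
\]
Here $M,M'$ are products of deterministic matrices of bounded norm and matrices $H/\sqrt n$ with $H$ centered and tame. To see that these are slow, note that each term in the derivative of $\Lambda_{M,M'}v$ is, up to transposition, $\nabla H$ followed by a map $U\mapsto M_1UM_2vM_3/\sqrt n$. This map has operator norm $O_*(1)/\sqrt n$ and Hilbert-Schmidt norm at most $C\|M_1\|_F\|M_2vM_3\|_F/\sqrt n=O_*(1)$.

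\paragraph{Step 1: Alternating products.}
A \emph{$D$-factor} is a centered diagonal operator with uniformly bounded entries whose vector of entries is tame. A \emph{$\Lambda$-factor} is a slow diffuse operator. We claim the following for every product $W$ in which the two kinds of factors alternate.
\begin{itemize}
\item[(A)] If $W$ contains a $\Lambda$-factor, then $W$ is diffuse.
\item[(B)] If $W$ contains a $D$-factor, then $\E\Tr(\Lambda W)=o(N)$ for every slow $\Lambda$.
\end{itemize}
We use induction on the length, proving (B) first. Write $W=W_1DW_2$ and $W'=W_2\Lambda W_1$. Then
\[
\E\Tr(\Lambda W)=\sum_e\Cov\big(D(e,e),W'(e,e)\big).
\]
By the Poincar\'e and Cauchy-Schwarz inequalities, it suffices to show that $\E\sum_e\|\nabla W'(e,e)\|^2=o(N)$. We differentiate one factor at a time. A slow factor contributes $O(N/n)$. A $D$-factor, in a position $W'=UD'V$, contributes the expectation of
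\[
O_*(1)\sum_{e,f}U(e,f)^2V(f,e)^2\le O_*(1)\Big(\sum_{e,f} U(e,f)^4\Big)^{1/2}\Big(\sum_{e,f} V(e,f)^4\Big)^{1/2}.
\]
One of $U,V$ is the segment of $W$ between $D$ and $D'$. This is a shorter alternating product containing a $\Lambda$-factor, so it is diffuse. The other sum is $O_*(1)N$. This proves (B).

For (A), we may remove $D$-factors at the two ends. If a single factor remains, there is nothing to prove. Otherwise let $B=\E W$. The entrywise cube $B^{\circ3}$ is deterministic and has norm at most $\|B\|^3$, so (B) gives
\[
\sum_{e,f}B(e,f)^4=\E\Tr\big((B^{\circ3})^TW\big)=o(N).
\]
By \eqref{pisier}, it remains to bound $\E\sum_{e,f}\|\nabla W(e,f)\|^4$. For the term from a slow factor, each squared gradient is $O_*(1)/n$, and their sum over $f$ is $O_*(1)$. The contribution is $O(N/n)$. A $D$-factor, in a position $W=UDV$, contributes the expectation of
\[
O_*(1)\sum_{e,f}\Big(\sum_hU(e,h)^2V(h,f)^2\Big)^2\le O_*(1)\,\|V\circ V\|^2\sum_{e,h}U(e,h)^4 .
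\]
This is $o(N)$, since $\|V\circ V\|\le\|V\|^2$ and $U$ is diffuse by induction. This proves (A).

\paragraph{Step 2: The construction.}
Starting with $\cY_0=\{0\}$, we define increasing vector spaces $\cY_t$ and $\cX_t$ of centered tame sequences. Along the way we prove the following statements, in the order $(G_0),(S_0),(G_1),\dots$. The first of these is immediate.
\begin{itemize}
\item[$(G_t)$] For each finite tuple $\mathbf Y$ from $\cY_t$, the vector $(\bxi_e,\mathbf Y_e)$ converges in law to a centered Gaussian vector $(\mathbf x,\mathbf y)$, uniformly over $e$ outside a set of size $o(N)$. Here $\mathbf x$ is standard and $\mathbf y$ is independent of $\mathbf x$.
\item[$(S_t)$] For each finite tuple $(X_\alpha)$ from $\cX_t$, the limits $\gamma_{\alpha\beta}=\langle X_\alpha,X_\beta\rangle$ exist. If $M$ is a monomial in the $X_\alpha/\sqrt n$ and deterministic matrices of bounded norm, then $\E\tau(M)$ changes by $o(1)$ when the $X_\alpha$ are replaced by jointly Gaussian GOE matrices with covariance $\gamma$.
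\end{itemize}

Call $\phi$ \emph{admissible} if it is smooth and each derivative of positive order is bounded. Assuming $(G_t)$, let $\cX_t$ consist of the sequences
\[
\phi[\bxi,\mathbf Y]-\E\phi[\bxi,\mathbf Y],\qquad \phi\text{ admissible},\quad \mathbf Y\text{ from }\cY_t,\quad \E\nabla_{\mathbf y}\phi(\mathbf x,\mathbf y)=0 .
\]
Let $\cD_t$ be the algebra of diagonal operators with entries $\phi(s_e\bxi_e,s_e\mathbf Y_e)$, for bounded admissible $\phi$. The \emph{scalar part} of such an operator is $\E\phi(\mathbf x,\mathbf y)$. The signs $s_e$ do not affect the limit in $(G_t)$. So after subtracting its scalar part, the operator is a $D$-factor plus a negligible operator.

Now assume $(S_t)$, and let $M$ be a polynomial in $P_\pm$ and the $X_\alpha/\sqrt n$. In the GOE model, orthogonal invariance makes $\E M$ a combination of $P_0,P_+,P_-$. The last two coefficients converge by asymptotic freeness \cite{AGZ}. Apply $(S_t)$ to $M$ times the transpose of the difference between the two expectations of $M$. This gives constants $\beta_\pm$ with
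\begin{equation}\label{mean}
\|\E M-\beta_+P_+-\beta_-P_-\|_F^2=o(n).
\end{equation}
By \eqref{pisier}, the entries of $M-\E M$ have fourth moments $O(n^{-2})$. Together with \eqref{flat} and \eqref{mean}, this shows that
\[
\E\sum_{i,j}(M-mI)_{ij}^4=o(n),\qquad m=\rho\beta_++(1-\rho)\beta_- .
\]
For any matrices $M,M'$ we have $\sum_{e,f}\Lambda_{M,M'}(e,f)^4\le C\sum_{i,j} M_{ij}^4\sum_{i,j} (M'_{ij})^4$. Thus, for two such polynomials,
\[
\Lambda_{M,M'}-mm'I=\Lambda_{M-mI,M'}+m\Lambda_{I,M'-m'I}
\]
is diffuse. Let $\cL_t$ be the span of these $\Lambda_{M,M'}$. It is an algebra closed under transposition. Each element is a constant multiple of the identity, its \emph{scalar part}, plus a $\Lambda$-factor.

Let $\cY_{t+1}$ consist of the sequences $H-\E H$, where $H$ is $\sqrt n$ times a self-adjoint polynomial in $P_\pm$ and the $X_\alpha/\sqrt n$ with $X_\alpha\in\cX_t$, and every partial derivative $\partial H/\partial X_\alpha\in\cL_t$ has scalar part zero.

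All these spaces and scalar parts are preserved when $\bxi$ is replaced by $\bxi_\vartheta=\vartheta\bxi+\sqrt{1-\vartheta^2}\bxi'$, where $\bxi'$ is a tuple of unused copies. This follows inductively from the definitions.

\paragraph{Step 3: Derivatives.}
A \emph{letter} is an element of an already constructed $\cD_t$ or $\cL_t$ with scalar part zero. A \emph{word} is a product of letters of alternating types, and the empty word is the identity. Modulo negligible operators, the chain rule gives the following for the derivative with respect to each $\xi^\alpha$.
\begin{itemize}
\item For $X\in\cX_t$, it is a combination of words that are empty or begin with a $\cD$-letter.
\item For $Y\in\cY_{t+1}$, it is a combination of words that begin with an $\cL$-letter.
\end{itemize}
Indeed, $\nabla X=D_0+\sum_\beta D_\beta\nabla Y_\beta$, where $D_0\in\cD_t$ and the $D_\beta$ are letters. Likewise $\nabla Y=\sum_\alpha\Lambda_\alpha\nabla X_\alpha$, where the $\Lambda_\alpha$ are letters. The first description uses only $\cD_t$ and $\cL_{t-1}$, and the second only $\cD_t$ and $\cL_t$.

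Suppose each of two words $U,V$ is empty or begins with a letter of a given type. Then $UV^T$ is a scalar plus a combination of words that each contain a letter of that type. This is clear unless both words end in letters of the same type. In that case, write the product of the two adjacent letters as a scalar plus a letter, and apply induction to the scalar term.

Write $\Gamma_\vartheta(H,H')=\nabla H(\bxi)\nabla H'(\bxi_\vartheta)^T$. The last observation and Step 1 give constants $\gamma(\vartheta)$, depending on the pair, such that
\begin{align}
\E\Tr\big(\Lambda\,\Gamma_\vartheta(X,X')\big)&=\gamma(\vartheta)\,\E\Tr\Lambda+o(N)&&\text{for }X,X'\in\cX_t\text{ and slow }\Lambda,\label{gx}\\
\Gamma_\vartheta(Y,Y')&=\gamma(\vartheta)I+\text{diffuse}&&\text{for }Y,Y'\in\cY_{t+1}.\label{gy}
\end{align}
Also, $\Gamma_\vartheta(Y,\xi^\alpha)$ and $\Gamma_\vartheta(\xi^\alpha,Y)$ are diffuse. The moments of $\|\Gamma_\vartheta\|$ are bounded uniformly in $\vartheta$, so we may integrate these relations by dominated convergence.

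\paragraph{Step 4: The induction.}
We prove $(S_t)$ from the earlier statements. Apply \eqref{cov} to each entry of $X_\alpha$ and the corresponding entry of the symmetric part of a monomial $M$. Summing gives
\[
\E\tau\Big(\frac{X_\alpha}{\sqrt n}M\Big)=\frac2{n^2}\sum_{M=M_1(X_\beta/\sqrt n)M_2}\int_0^1\E\Tr\big(\Lambda_{M_1,M_2^T}\,\Gamma_\vartheta(X_\beta,X_\alpha)\big)\,d\vartheta .
\]
The Poincar\'e inequality gives $\Var\tau(M_1)=O(n^{-2})$. By \eqref{gx}, the right side is therefore
\[
\sum_{M=M_1(X_\beta/\sqrt n)M_2}\gamma_{\alpha\beta}\,\E\tau(M_1)\,\E\tau(M_2)+o(1)
\]
for constants $\gamma_{\alpha\beta}$. Taking $M=X_\beta/\sqrt n$ identifies them as $\langle X_\alpha,X_\beta\rangle$. The GOE model satisfies the same recursion. Cyclicity of the trace and induction on the degree prove $(S_t)$.

Next we prove $(G_{t+1})$. Let $\psi_e$ be the characteristic function of $(\bxi_e,\mathbf Y_e)$ for off-diagonal $e$. By \eqref{gy} and the sentence after it, every $\Gamma_\vartheta$ formed from two members of $(\bxi,\mathbf Y)$ is a scalar plus a diffuse operator. Let $\Sigma$ be the matrix of these scalars, integrated over $\vartheta$. Its $\bxi$-block is the identity and its mixed blocks vanish. Apply \eqref{cov} to one coordinate of $(\bxi_e,\mathbf Y_e)$ and the exponential defining $\psi_e$. We obtain
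\[
\|\nabla\psi_e(v)+\psi_e(v)\Sigma v\|\le\epsilon_e\|v\|,\qquad \frac1N\sum_e\epsilon_e\to0,
\]
where $\epsilon_e$ is the sum of the integrated expected absolute $(e,e)$ entries of the diffuse terms. The same identity shows that the covariance matrix is $\Sigma+O(\epsilon_e)$, so $\Sigma$ is symmetric and positive semidefinite. Integrating along rays gives $|\psi_e(v)-\exp(-v^T\Sigma v/2)|\le\epsilon_e\|v\|^2$. This proves $(G_{t+1})$.

\paragraph{Step 5: Conclusion.}
Let $\cX$ and $\cY$ be the closures of $\bigcup_t\cX_t$ and $\bigcup_t\cY_t$. Then $\xi\in\cX$, and $(\xi^2-\E\xi^2)/\sqrt n$ is a unit vector of $\cY$. By $(G_t)$ and the bounded moments, every admissible $\phi$ satisfies
\begin{equation}\label{split}
\phi[\bxi,\mathbf Y]\equiv(\E\phi)S+\sum_\beta(\E\partial_{y_\beta}\phi)Y_\beta+X'\qquad\text{with }X'\in\cX_t .
\end{equation}
Conversely, every element of $\R S+\cX_t+\cY_t$ is equivalent to some $\phi[\bxi,\mathbf Y]$. Inner products of such elements exist and are the corresponding Gaussian expectations. Gaussian integration by parts gives $\cX\perp\cY$, and centering gives $\cB\perp\cX\oplus\cY$. This proves the decomposition and part 1. Smoothing Lipschitz functions and passing to closures proves the entrywise assertions of part 2. Part 3 follows in the same way from $(G_t)$ and \eqref{split}.

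Let $H$ be $\sqrt n$ times a self-adjoint polynomial in $P_\pm$ and the $X_\alpha/\sqrt n$. Subtracting a combination of the $X_\alpha$ removes the scalar parts of its derivatives. By \eqref{mean}, $H$ is equivalent to an element of $\cB+\cX_t+\cY_{t+1}$. Conversely, every element of this space is equivalent to such an $H$. By $(S_t)$, the expected spectral distributions of $H_\pm$ converge in moments to compactly supported laws. Polynomial approximation now shows that $\cH$ is closed under $F[\cdot]$.

For part 4, by continuity it suffices to treat polynomial $F$ and a unit vector $X\in\cX_t$. By $(S_t)$ we may compute in the GOE model, where $X_\pm$ have standard semicircular limits. This gives the isometry. The $\cB$-component of $F[X]$ is $\sqrt n(\E F_+\,P_+-\E F_-\,P_-)$, whose $S$-coefficient is $a(F)$ by \eqref{sbar}. Also $\langle F[X],X\rangle=w(F)$. If $X'\in\bigcup_t\cX_t$ is orthogonal to $X$, their GOE counterparts are independent, so $\langle F[X],X'\rangle=0$. The remaining component lies in $\cY$, and its norm is $r(F)$ by the Pythagorean theorem. \qed

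\subsubsection{Proof of Lemma \ref{repair}}

Represent the $\cB$-component of $Q$ by $B=\sqrt n(\beta_+P_+-\beta_-P_-)$. Here $\beta_\pm\ge0$ because $Q\in\N^*$. By \eqref{sbar}, uniformly, $B_e=as_e+o(1)$ off the diagonal and $B_{ii}=(b+o(1))\sqrt n$.

Within the range of $P_\pm$, let $\Xi_\pm$ be the spectral projection of $\pm P_\pm(\E Q)P_\pm$ onto eigenvalues at most $(\beta_\pm+\delta)\sqrt n$. Since $\E Q\equiv B$, the deterministic projection $\Xi=\Xi_++\Xi_-$ has rank $n-o(n)$. By \eqref{sbar},
\[
Q'=\Xi(Q-\E Q)\Xi+B+C\delta\bar S
\]
lies in $\mathcal K$, and $Q'\bones=0$. By \eqref{pisier} and concentration, $\|Q-\E Q\|_2=O(\sqrt n)$ both in $L^2$ and w.h.p. Compressing by $\Xi$ changes this matrix by one of rank $o(n)$, so $\Xi(Q-\E Q)\Xi\equiv Q-\E Q$. Hence
\[
Z'-\Xi(Q-\E Q)\Xi=V_1+V_2,\qquad V_1=(Z-Q)-\E(Z-Q),
\]
where $V_2$ is regular and centered with $\tn{V_2}=0$. Lemma~\ref{absorb} applies to $V_1$ and to $V_2$, each with its own Lipschitz constant. Adding the two resulting elements of $\N$ to $Q'$ gives $Q^\sharp$. \qed

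\subsubsection{Proof of Theorem \ref{sharp}}

\paragraph{A penalized certificate.}
Fix an $L_0$-Lipschitz function $\chi:\R\to[-2,1]$, to be chosen below. Let
\[
\cF=\{Z\in\Sn:s_eZ_e\le\chi(s_e\xi_e)\text{ for all off-diagonal }e\}.
\]
For $0<\eta\le1$, let $(Q,Z)$ minimize $\|Q-Z\|_F^2+\eta\|Q\|_F^2$ over $\N\times\cF$. Put $R=Q-Z$ and $T=R+\eta Q$. The optimality conditions are
\[
R_{ii}=0,\qquad s_eR_e=\big(s_eQ_e-\chi(s_e\xi_e)\big)_+\ \ (e\text{ off-diagonal}),\qquad T\in\N^*,\qquad\tr(TQ)=0 .
\]
They imply
\begin{equation}\label{energy}
\tr(R\,\chi[\xi])=-\|R\|_F^2-\eta\|Q\|_F^2,\qquad\text{and hence}\qquad \sqrt\eta\,\|Q\|_F\le n .
\end{equation}

Let $\Delta$ denote the difference between the values at two inputs $\xi$. The conditions on $T$ give $\tr(\Delta T\Delta Q)\le0$. Since $R$ is the projection of $Q-\chi[\xi]$ onto a fixed convex cone, $\tr\big(\Delta R(\Delta Q-\Delta\chi[\xi])\big)\ge\|\Delta R\|_F^2$. Therefore
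\[
\|\Delta R\|_F^2+\eta\|\Delta Q\|_F^2\le\|\Delta R\|_F\|\Delta\chi[\xi]\|_F .
\]
So $R$ and $\sqrt\eta\,Q$ are $L_0$-Lipschitz, \emph{uniformly in $\eta$}.

The matrix $Q$ is the fixed point of the contraction $(1+\eta)^{-1}\proj_\N\proj_\cF$. Both projections preserve $\cH$, by part 2 of Proposition~\ref{decomp}. Indeed, the first is a spectral operation. The second fixes the $\sqrt nI$-component and acts entrywise on the $\cH_0$-component, whose diagonal is $\equiv0$. Iterating from zero shows that $Q,Z,R,T\in\cH$.

\paragraph{Below the threshold.}
Let $p<p_1<p_2<p'$ with $p'$ feasible, and take corresponding $z$ and $F$. Replace $z$ by its conditional expectation given $(c_{p_2}(x),y)$. This preserves $a(z)$ and $w(z)$ and does not increase $r(z)$. Now $z\le-1$ where $c_{p_2}=-1$, and $z$ is at most a constant smaller than $1$ elsewhere. Multiplying $z$ and $F$ by a factor slightly above one preserves \eqref{scalar} and gives $z\le c_{p_2}-\sigma$ for some $\sigma\in(0,1)$. Choose $\chi$ with
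\[
c_{p_2}-\sigma\le\chi\le c_{p_1}-\sigma .
\]
Then $z\le\chi(x)$, and $\chi(s_e\xi_e)\le c_e-\sigma$ for large $n$.

We claim that $\tn R\to0$ as $\eta\to0$. Since $R$ has zero diagonal, we can write
\[
R\equiv\alpha S-\beta X+\gamma Y,\qquad \beta,\gamma\ge0,
\]
with unit vectors $X\in\cX$ and $Y\in\cY$. We test $R$ against matrices built from its own components. Parts 3 and 4 of Proposition~\ref{decomp} and \eqref{scalar} give
\[
\langle R,\,z[\xi,Y]-F[X]\rangle\ge\alpha\big(a(z)-a(F)\big)+\beta\big(w(F)-r(z)\big)+\gamma\big(w(z)-r(F)\big)\ge0 .
\]
We may approximate $z$ and $F$ by Lipschitz functions obeying $z\le\chi$ and $F_\pm\ge0$. Thus $z[\xi,Y]$ is a limit of sequences in $\cF$, and $F[X]$ is a limit of sequences in $\N$. By \eqref{energy} and $T\in\N^*$,
\[
\langle R,z[\xi,Y]\rangle\le-\tn R^2,\qquad \langle R,F[X]\rangle\ge-\eta\langle Q,F[X]\rangle\ge-\sqrt\eta\,\tn{F[X]} .
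\]
So $\tn R^2\le\sqrt\eta\,\tn{F[X]}$. The last norm depends only on $F$ and $\rho$, which proves the claim.

Fix $\delta>0$ much smaller than $\sigma$. Then fix $\eta$ with $\tn R<\min\{\delta,\varepsilon(L_0,\delta)\}$. Let $a$ and $a'$ be the $S$-coefficients of $Q$ and $Z$. We have $|a-a'|\le\delta$ and $a'\le\E\chi(x)$. By part 1 of Proposition~\ref{decomp}, only $o(n^2)$ off-diagonal entries have $|\E Z_e-a's_e|>\delta$. On those entries put $Z'_e=s_e(\chi(s_e\xi_e)-\E\chi(x))$, and elsewhere put $Z'_e=Z_e-\E Z_e$. Then $Z'$ is regular and centered. As all entry variances are bounded, $Z'\equiv Z-\E Z$. Moreover,
\[
a+s_eZ'_e\le\chi(s_e\xi_e)+2\delta\qquad\text{for every off-diagonal }e .
\]
Lemma~\ref{repair} gives, w.h.p., $Q^\sharp\in\N$ with $s_eQ^\sharp_e\le c_e-\sigma+C\delta\le c_e-\sigma/2$. Adding $\|Q^\sharp\|_2P_0$ changes entries by $O(n^{-1/2})$ and produces the certificate required in Lemma~\ref{cert}. This proves part 1.

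\paragraph{Above the threshold.}
Let $p^*(\rho)<p'<p_1<p$, and choose $\chi$ with $c_{p_1}\le\chi\le c_{p'}$. Then $c_e\le\chi(s_e\xi_e)$ for large $n$. We claim that
\begin{equation}\label{gap}
d:=\liminf_{\eta\to0}\tn R>0 .
\end{equation}
Write $Q\equiv b\sqrt nI+aS+\beta X+\gamma Y$, with unit vectors $X\in\cX$, $Y\in\cY$ and $\beta,\gamma\ge0$. Define $F[X]$ and $z[\xi,Y]$ as the orthogonal projections of $Q$ and $Z$ onto the ranges of the respective isometries in Proposition~\ref{decomp}. Testing against nonnegative functions gives $F_\pm\ge0$ and $z\le\chi(x)$.

The first range contains $\cB$ and $P_+XP_++P_-XP_-$, and both $Q$ and $F[X]$ are block diagonal. Hence
\[
a(F)=a,\qquad w(F)=\beta,\qquad r(F)\le\gamma .
\]
The second range contains $S$ and $Y$ and is orthogonal to $\sqrt nI$. As $Z=Q-R$, we get
\[
|a(z)-a|\le\tn R,\qquad|w(z)-\gamma|\le\tn R,\qquad r(z)\le\|z-a-\gamma y\|_{L^2}\le\beta+\tn R .
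\]
Suppose $\tn R\to0$ along a sequence of values of $\eta$. Then $0\le a\le1+o(1)$. Since $F_\pm\ge0$ and $|u|\le2$,
\begin{equation}\label{wa}
w(F)\le2a(F)/\sqrt{\rho(1-\rho)},
\end{equation}
so $\beta$ is bounded. Since $z\le1$, we have $\gamma y_+\le1+|z-a-\gamma y|$, so $\gamma$ is bounded too. Thus $z$ and $F$ are bounded in $L^2$. Any weak limit point satisfies \eqref{scalar}, by weak lower semicontinuity of $r$, as well as $z\le c_{p'}$ and $F_\pm\ge0$. This contradicts $p'>p^*(\rho)$ and proves \eqref{gap}.

We now turn $R$ into a feasible direction for \eqref{P}. Fix $\delta>0$ much smaller than $d^2$. Let $R_M$ have entries $s_e\min\{s_eR_e,M\}$. By part 2 of Proposition~\ref{decomp}, $R_M\in\cH_0$ and $R_M\to R$ as $M\to\infty$. Choose $\eta$ and then $M$ so that
\[
\tn R\ge d/2,\qquad \sqrt\eta+\tn{R-R_M}<\min\{\delta,\varepsilon(2L_0,\delta)\}.
\]
The difference $T-R_M=\eta Q+(R-R_M)$ is $2L_0$-Lipschitz, so Lemma~\ref{repair} applies to $(T,R_M)$ with $\mathcal K=\N^*$. Let $a'\ge0$ be the $S$-coefficient of $R_M$. The $\cB$-component of $T$ is within $\delta$ of $a'S$. For $Z'$ take $R_M-\E R_M$, set to zero on the $o(n^2)$ entries where $|\E(R_M)_e-a's_e|>\delta$.

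W.h.p.\ we obtain $T^\sharp\in\N^*$ with $T^\sharp\bones=0$, $\|T^\sharp\|_2=O(\sqrt n)$, and diagonal entries bounded by $2\delta\sqrt n$. Off the diagonal, $-C\delta\le s_eT^\sharp_e\le2M+C\delta$, and $|T^\sharp_e-(R_M)_e|\le C\delta$ with $o(n^2)$ exceptions. Put
\[
D=T^\sharp+C'\delta\bar S-(I-P_0)\diag(v)(I-P_0),
\]
where $v$ is chosen to make the diagonal of $D$ zero. The last matrix has diagonal $(1-2/n)v+n^{-2}Jv$, so such a $v$ exists with $\|v\|_\infty\le3\delta\sqrt n$. Its off-diagonal entries are then $O(n^{-1/2})$. For $C'$ large in terms of $\rho$, and some constant $M'$, we have w.h.p.
\begin{gather*}
D\bones=0,\qquad D_{ii}=0,\qquad 0\le s_eD_e\le M',\qquad\|D\|_2\le M'\sqrt n,\\
\pm P_\pm DP_\pm\succeq\delta\sqrt nP_\pm,\qquad\|D-R\|_F\le C\delta n .
\end{gather*}
The last bound uses concentration of $\|R-R_M\|_F$, and its constant depends only on $\rho$.

For a small constant $t>0$, the matrix $A-tD$ has zero diagonal, entries in $[0,1]$, and eigenvalue $k$ on $\bones$. By Schur complements, its spectrum on $\bones^\perp$ lies in $[\theta_-,\theta_+]$ provided that
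\[
t\delta\sqrt n\,(g-tM'\sqrt n)\ge t^2M'^2n .
\]
This holds for small $t$, because $g\ge\sqrt k$. A vector in $[\theta_-,\theta_+]^{n-1}$ is majorized by any vector with the same sum whose coordinates all equal $\theta_\pm$. Hence $A-tD$ is feasible. By \eqref{obj}, \eqref{energy} and concentration of $\|R\|_F$, w.h.p.
\[
\ged_{LB}\le|\Omega|+\tfrac t2\tr(D\,\chi[\xi])\le|\Omega|+\tfrac t2\big(C\delta n^2-\|R\|_F^2\big)\le|\Omega|-td^2n^2/16 .
\]

It remains to compare $|\Omega|$ with the edit distance. For large $n$ all $p_e$ are below $1/2$. Any fixed relabeling of $\G$ then disagrees with $\G'$ at $e$ with probability at least $p_e$, independently over $e$. Hoeffding's inequality and a union bound over the $n!$ relabelings give $\ged\ge|\Omega|-O(n^{3/2}\sqrt{\log n})$ w.h.p. This proves part 2.

\paragraph{The threshold is nontrivial.}
Part 2 and Theorem~\ref{general} together force $p^*(\rho)>0$. If $p$ is feasible, then $0\le a(z)\le1-2p$, and $\E[z\mid x]\le-1$ with probability at least $p$. Hence $r(z)^2\ge\Var\E[z\mid x]\ge p$. By \eqref{scalar} and \eqref{wa}, $\sqrt p\le2(1-2p)/\sqrt{\rho(1-\rho)}$. Thus $p^*(\rho)<1/2$. \qed

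\section{Discussion}\label{discussion}

Large multiplicities do not prevent the relaxation \eqref{P} from correcting a constant fraction of random edits in a primitive strongly regular graph of density at most $1/2+o(1)$. At density $1/2$ the multiplicities determine the threshold, and the finer structure of the graph plays no role.

Two questions remain. First, we have not determined the threshold when both multiplicities are linear in $n$ and the density stays away from $1/2$. Edges and nonedges then call for different entrywise maps. This introduces the deterministic operator $U\mapsto A\circ U$, which Step 1 of the proof of Proposition~\ref{decomp} does not cover, and we do not know whether the threshold still depends only on the parameters of the graph. Second, our exactness results use the edge weight constraints, which make the conditions on the certificate one-sided. For the Schur-Horn constraint alone, part 2 of Theorem~\ref{sharp} still holds, since that relaxation is weaker. Finding its threshold would require a rounding procedure that meets equality constraints on the edited pairs.

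\end{document}
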